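\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{paralist}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Unperturbed Schelling segregation on networks]{Unperturbed Schelling segregation on small worlds and other networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the unperturbed Schelling model with switching agents, two intolerances and a uniformly random initial configuration, on networks of large degree. We determine its phase diagram, apart from the phase boundaries, on Watts--Strogatz small worlds of every dimension and on Barab\'asi--Albert networks, as first the number of nodes and then the degree tends to infinity. This answers a question of Barmpalias, Elwes and Lewis-Pye. With rewiring probability $p$, the threshold between static behaviour and takeover by the more tolerant type is $(1-p)\kappa_d+p/2$, where $\kappa_1\approx 0.3531$ and $\kappa_d=1/4$ for $d\geq 2$. For preferential attachment it is $1/2$.

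We also show that the division into three phases needs no geometry. On every simple graph whose minimum degree is large compared with the logarithm of its maximum degree, each node has two curves in the plane of intolerances, away from which its fate is almost certain: either it never changes type, or it ends with the more tolerant type.
\end{abstract}
\maketitle

\section{Introduction}
In Schelling's models \cite{TS}, agents of two types live on a graph, and an agent leaves when too small a share of its neighbourhood is of its own type. The share it demands is its \emph{intolerance}. We consider the open, unperturbed version, in which a departing agent is replaced by one of the other type and nobody acts against their own interest. Such a process eventually freezes, and the problem is to predict the state in which it does so.

The rigorous theory has been developed mainly on rings and lattices with large neighbourhoods. It began, for a swapping dynamics on the ring, with Brandt, Immorlica, Kamath and Kleinberg \cite{BK}. Barmpalias, Elwes and Lewis-Pye \cite{BEL1,BEL2} found a threshold $\kappa_1\approx0.3531$ for the ring, and allowed the two types different intolerances $\tau_\alpha,\tau_\beta$. For equal intolerances in the plane, exponentially large segregated regions were established in \cite{IKLZ} and, for wider ranges of the intolerance, in \cite{OF1,OF2}. Scaling limits at intolerance $1/2$ are studied in \cite{HS}.

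Our starting point is \cite{BEL3}, which treats unequal intolerances on lattices of dimension two and three. There the process is shown to be almost static when both intolerances are below $1/4$. When both are below $1/2$, the more tolerant type is shown to take over under two conditions: the larger intolerance must exceed about $0.3652$ (or $0.3897$ in three dimensions), and the two must differ by a prescribed amount. The remaining cases form grey regions in the phase diagram. The authors ask whether such threshold behaviour can be understood on the random graphs used to model real networks, and they name those of Watts and Strogatz \cite{WS} and of Barab\'asi and Albert \cite{BA}.

\subsection{{\bf Our contribution}}
Theorem \ref{main} answers this question for both families. In each case a single explicit threshold determines the phase diagram, and above it any fixed difference between the intolerances decides the outcome. A small world with no rewiring is a lattice, so the theorem also removes the grey regions of \cite{BEL3}, and covers every higher dimension. The true lattice threshold is $1/4$ whenever $d\geq2$.

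Theorem \ref{general} explains why the same three phases appear in all these examples. It holds on any simple graph whose degrees are large and not extremely uneven, with an error bound that does not depend on the number of nodes. On vertex-transitive graphs of large degree, under random updating, it shows that static behaviour and takeover by the more tolerant type are the only possibilities off two curves.

\subsection{{\bf Related models}}
On a lattice and with equal intolerances, our process is a threshold voter model. For that model Durrett and Steif \cite{DS} had already put forward critical values corresponding to $\kappa_1$ in one dimension and to $1/4$ in higher dimensions.

If only one type is allowed to switch, the process is a threshold cascade. The edge count of Section \ref{sec:count} is a familiar tool in that subject, as in the work of Morris \cite{Mo}. So is the device of revealing random edges only as a cascade reaches them \cite{Le}. Centola and Macy \cite{CM} observed that rewiring can obstruct cascades which need reinforcement, and Theorem \ref{main} quantifies this effect for Schelling's model. Lemma \ref{dichotomy} is a relative of Bohman's theorem \cite{Bo} that planar threshold growth with box neighbourhoods either stops or fills the plane. We can afford a small change of threshold, which permits a short proof in all dimensions.

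Mossel, Neeman and Tamuz \cite{MNT} combined symmetry and monotonicity with sharp threshold theorems to study majority dynamics on general graphs. Theorem \ref{general} is in a similar spirit, though we vary the intolerances rather than the initial bias, and the concentration has a different source.

\subsection{{\bf The model}}
A \emph{network} is a finite undirected graph without loops, with node set $V$. Repeated edges are counted with multiplicity, and a network without them is \emph{simple}. The neighbourhood $\Nb(u)$ consists of $u$ and its neighbours. Initially the nodes receive types $\alpha$ and $\beta$ by independent fair coin tosses. A node $u$ of type $\gamma$ is \emph{happy} if at least a proportion $\tau_\gamma$ of $\Nb(u)$ has type $\gamma$. The pair $(\tau_\alpha,\tau_\beta)\in[0,1]^2$ is the \emph{scenario}.

We say that $u$ \emph{leans to} one type, and \emph{away from} the other, if it would be happy with the first type and unhappy with the second, all other nodes being left as they are. This does not depend on the present type of $u$. The `hopeful' nodes of \cite{BEL3} are those which lean away from their own type. Except where stated, our results hold for both of the following dynamics.

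\begin{itemize}
\item The \emph{staged} dynamics of \cite{BEL3}. An order on $V$ is fixed in advance. During each time interval $(s,s+1)$, $s=0,1,\dots$, the nodes are updated in that order. A node is assigned type $\gamma$ if it leans to $\gamma$ both at time $s$ and at its turn.
\item The \emph{random} dynamics. Nodes are updated at the rings of independent Poisson clocks of rate one. A node is assigned the type to which it leans, if there is one. Up to a change of time, this means switching a uniformly chosen hopeful node at each step.
\end{itemize}

The process terminates. Indeed, each node $u$ has a non-integer $c_u$ such that it can lean to $\alpha$ only with more than $c_u$ neighbours of type $\alpha$, and to $\beta$ only with fewer. If $A$ is the set of $\alpha$ nodes and $e(A)$ the number of edges inside it, then every change of type decreases $\sum_{u\in A}c_u-e(A)$. In the final configuration no node leans away from its own type.

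\subsubsection{The networks}
The \emph{small world} $\mathrm{WS}_d(n,w,p)$ has node set $(\Z/n\Z)^d$. For each node $u$ and each lexicographically positive $z\in\{-w,\dots,w\}^d$, independently, $u$ sends one edge. With probability $1-p$ it is a \emph{short} edge to $u+z$, and otherwise it is a \emph{long} edge to a uniformly random node. Loops are discarded. For $d=1$ this is the construction of \cite{WS}, except that we allow repeated edges. For $p=0$ it is the lattice of \cite{BEL3}.

The \emph{preferential attachment} network $\mathrm{PA}(n,w)$ starts with nodes $1$ and $2$ joined by $w$ edges. Each node $t=3,\dots,n$ then sends $w$ edges to earlier nodes, chosen independently with probabilities proportional to their degrees before its arrival.

\subsubsection{Behaviours of the model}
For these networks we fix $d$, $p$ and the scenario, and let first $n$ and then $w$ tend to infinity. This is the regime `$0\ll w\ll n$' of \cite{BEL3}. An event holds \emph{in the limit} if its probability tends to one, and $o(\cdot)$ refers to the same limit. We use this language for other sequences of networks too.

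\begin{defin}[Behaviours]
A scenario is \emph{static almost everywhere} if, in the limit, a uniformly chosen node never changes type. A type \emph{takes over almost everywhere} if, in the limit, a uniformly chosen node ends with that type.
\end{defin}

\subsubsection{Main theorems}
Put $h(s)=s\log(2s)+(1-s)\log(2-2s)$ for $s\in[0,1]$. Let $\kappa_1\approx0.3531$ be the unique solution of $2h(s)=h(2s)$ in $(1/4,1/2)$, and let $\kappa_d=1/4$ for $d\geq2$. All statements below remain true with $\alpha$ and $\beta$ exchanged.

\begin{thm}[Small worlds and preferential attachment]\label{main}
For $\mathrm{WS}_d(n,w,p)$, with $d\geq1$ and $p\in[0,1]$, let
\[\kappa=(1-p)\kappa_d+p/2.\]
For $\mathrm{PA}(n,w)$ let $\kappa=1/2$.
\begin{enumerate}[\hspace{0.5cm}(a)]
\item If $\tau_\alpha,\tau_\beta<\kappa$, or if $\tau_\alpha,\tau_\beta>1-\kappa$, then the scenario is static almost everywhere.
\item If $\tau_\beta<\tau_\alpha$, $\tau_\alpha>\kappa$ and $\tau_\beta<1-\kappa$, then $\beta$ takes over almost everywhere.
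\end{enumerate}
\end{thm}

The only scenarios left out lie on the boundaries of the two static squares, or on the segment of the diagonal $\tau_\alpha=\tau_\beta$ between them. We make no claim about these. If $\tau_\beta<\tau_\alpha$ and $\kappa_d<\tau_\alpha<1/2$, the theorem gives a transition in the rewiring probability at $p_c=(\tau_\alpha-\kappa_d)/(1/2-\kappa_d)$. Type $\beta$ takes over for $p<p_c$, and the initial mixture survives for $p>p_c$.

For general networks we use the coordinates
\[\tau=(\tau_\alpha+\tau_\beta)/2,\qquad a=(\tau_\alpha-\tau_\beta)/2,\]
so that $\beta$ is the more tolerant type when $a>0$.

\begin{thm}[General networks]\label{general}
Consider a simple network in which $2\leq N_-\leq|\Nb(u)|\leq N_+$ for all $u$, and put $m=\lfloor N_-/\log_2N_+\rfloor$. For each node $v$ there is a $1$-Lipschitz function $r_v:[0,1]\to[0,1]$, depending on the network and the dynamics, such that for every scenario and every $\epsilon\in(0,1]$ each of the following fails with probability at most $3\epsilon^{-1}e^{-\epsilon^2m/72}$.
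\begin{enumerate}[\hspace{0.5cm}(a)]
\item If $|a|\leq r_v(\tau)-\epsilon$, then $v$ never changes type.
\item If $|a|\geq r_v(\tau)+\epsilon$, then $v$ ends with the more tolerant type.
\item If $|a|\geq\epsilon$, then $v$ either never changes type or ends with the more tolerant type.
\end{enumerate}
\end{thm}

\begin{cor}[Homogeneous networks]\label{transitive}
Consider the random dynamics on a sequence of vertex-transitive simple networks with degrees tending to infinity. Along a subsequence, there is a $1$-Lipschitz function $r\geq0$ such that every scenario with $|a|<r(\tau)$ is static almost everywhere, and in every scenario with $|a|>r(\tau)$ the more tolerant type takes over almost everywhere.
\end{cor}

Theorem \ref{general} does not locate the curves. Proposition \ref{universal} gives bounds valid on all simple networks of large degree, and these match the two extreme values $1/4$ and $1/2$ of $\kappa$.

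\subsection{{\bf Further notation and terminology}}
The \emph{effective intolerances} are
\[\theta_\alpha=\min\{\tau_\alpha,1-\tau_\beta\},\qquad\theta_\beta=\min\{\tau_\beta,1-\tau_\alpha\}.\]
They satisfy $\theta_\alpha+\theta_\beta\leq1$ and $\theta_\alpha-\theta_\beta=\tau_\alpha-\tau_\beta$. If $u$ has $g$ neighbours of type $\gamma$, not counting itself, then
\begin{equation}\label{lean}
g+1<\theta_\gamma|\Nb(u)|\ \Longrightarrow\ u\text{ leans away from }\gamma\ \Longrightarrow\ g\leq\theta_\gamma|\Nb(u)|.
\end{equation}
In clause (a) of Theorem \ref{main} we have $\theta_\alpha,\theta_\beta<\kappa$. In clause (b) we have $\theta_\alpha>\kappa$ and $\theta_\beta<\min\{\theta_\alpha,1/2\}$.

We write $d_S(u)$ for the number of edges from $u$ to a set $S$, and $\vol A=\sum_{u\in A}|\Nb(u)|$ for the \emph{volume} of $A$. For small worlds we put $N=(2w+1)^d$. In the limit no node of a small world has more than one loop discarded. Hence in both random models every neighbourhood has at least a third of the average size, and a set of volume $o(\vol V)$ has $o(|V|)$ nodes.

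We use the standard Chernoff and Bernstein bounds. In particular, a sum $X$ of independent indicators satisfies $\Prob(X\geq t)\leq2^{-t}$ for $t\geq6\E X$. The proportion $f$ of heads among $b$ fair coins satisfies, for fixed $s\leq1/2$,
\begin{equation}\label{ld}
e^{-h(s)b-o(b)}\leq\Prob(f\leq s)=\Prob(f\geq1-s)\leq e^{-h(s)b}.
\end{equation}

\subsection{{\bf Overview of the proof}}
A set of nodes which change type one after another must contain many edges. In Section \ref{sec:count} this observation settles preferential attachment, and clause (a) for small worlds with $d\geq2$. It also shows that a type which has nearly taken over stays in that position.

The remaining cases depend on exponentially rare local events, whose effects spread for an exponentially long time. Long edges carry these effects all over the network. In Section \ref{sec:long} we show that, as long as few nodes of a given type have changed, their long edges can be taken to land in a small random set chosen in advance. This leaves a problem on the lattice, with each $\theta_\gamma$ replaced by $(\theta_\gamma-p/2)/(1-p)$.

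Section \ref{sec:takeover} solves that problem. The grey regions of \cite{BEL3} arise because a particular structure which starts a cascade is compared with the structures which might obstruct it. We use instead a nearly most probable structure which starts a cascade, without ever identifying it. Lemma \ref{dichotomy} shows that cheaper fluctuations have only a bounded effect, and convexity shows that the more tolerant type starts its cascades exponentially more often. For $d\geq2$ these cascades can go around obstacles. For $d=1$ they cannot, and this accounts for $\kappa_1$.

Section \ref{sec:general}, which proves Theorem \ref{general}, can be read independently. We split the nodes into many classes, each a small part of every neighbourhood. Whatever one class does can be offset by a small change in the intolerances. So the intolerance at which a given node tips is a function of many independent blocks of data, none of which matters much, and it is therefore concentrated. Three routine lemmas are deferred to Section \ref{sec:defer}.

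\section{The cases of Theorem \ref{main} which follow by counting edges}\label{sec:count}

\begin{lem}[Edge count]\label{count}
Let $S$ be the set of nodes of type $\gamma$ at some moment, and let $A$ consist of the first $j$ distinct nodes of $S$ to change type afterwards. Then
\begin{equation}\label{eq:count}
\sum_{u\in A}d_S(u)-\theta_\gamma\vol A\leq e(A),
\end{equation}
and consequently
\begin{equation}\label{eq:perm}
(1/2-\theta_\gamma)\vol A\leq\vol(V\setminus S)+|V|.
\end{equation}
\end{lem}
\begin{proof}
When $u$ first changes it has at most $\theta_\gamma|\Nb(u)|$ neighbours of type $\gamma$, by \eqref{lean}. So at least $d_S(u)-\theta_\gamma|\Nb(u)|$ of its edges lead to earlier members of $A$. Summing gives \eqref{eq:count}. For \eqref{eq:perm}, use $e(A)\leq\frac12\vol A$ and $\sum_{u\in A}d_S(u)\geq\vol A-|A|-\vol(V\setminus S)$.
\end{proof}

Now let $S$ be the initial set of nodes of either type. On simple networks with minimum degree tending to infinity, the variance of the binomial distribution gives
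\begin{equation}\label{balance}
\E\sum_{u\in V}\bigl|d_S(u)-\tfrac12|\Nb(u)|\bigr|=o(\vol V).
\end{equation}
This also holds in the two random models, because the expected number of repeated edges is $o(|V|)$. That is clear for small worlds. For preferential attachment, let $d_t$ be the degree of node $i$ after node $t$ arrives. A direct calculation gives
\[\E(d_t^2+d_t)\leq\Bigl(1+\frac1{2(t-2)}\Bigr)^2\E(d_{t-1}^2+d_{t-1}),\]
so $\E d_t^2=O(w^2t/i)$. Thus node $t$ sends $O(w^2t^{-1}\log t)$ repeated edges on average. It also follows that the maximum degree is $o(n)$ in the limit.

\begin{prop}[Universal bounds]\label{universal}
Consider simple networks with minimum degree tending to infinity, or either of the two random models.
\begin{enumerate}[\hspace{0.5cm}(a)]
\item If $\theta_\alpha,\theta_\beta<1/4$, the nodes which ever change type have expected volume $o(\vol V)$.
\item If $\theta_\alpha>1/2$, the nodes which end with type $\alpha$ have expected volume $o(\vol V)$.
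\end{enumerate}
\end{prop}
\begin{proof}
For (a), substitute $e(A)\leq\frac12\sum_{u\in A}d_S(u)$ in \eqref{eq:count} and use \eqref{balance}.

For (b), let $A_t$ be the set of initially $\beta$ nodes which have changed by time $t$. Let $B_t$ be the set of nodes which fail to lean to $\beta$ at some time up to $t$. Summing the first implication of \eqref{lean}, in contrapositive form, over $B_t$ and using \eqref{balance}, we get
\[(\theta_\alpha-1/2)\,\E\vol B_t\leq\E\vol A_t+o(\vol V),\]
uniformly in $t$. In the staged dynamics $A_1\subseteq B_0$, so $\E\vol B_1=o(\vol V)$. In the random dynamics $\frac{d}{dt}\E\vol A_t\leq\E\vol B_t$, so Gronwall's inequality gives $\E\vol B_t=o(\vol V)$ for each fixed $t$. Every node outside $B_t$ which has been updated has type $\beta$ at time $t$. So at a suitable fixed time the expected share of the volume held by $\alpha$ is as small as we please. Since $\theta_\beta<1/2$, \eqref{eq:perm} completes the proof.
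\end{proof}

This proves clause (b) of Theorem \ref{main} whenever $\kappa=1/2$.

\subsubsection*{The proof of clause (a) for preferential attachment}
Let $\theta_\gamma<1/2$ and let $\epsilon>0$ be small. Suppose that the initially $\gamma$ nodes which change have volume at least $\epsilon wn$. As the maximum degree is $o(n)$, some set $A$ as in Lemma \ref{count} has $\epsilon wn\leq\vol A\leq2\epsilon wn$. By \eqref{eq:count} and \eqref{balance}, in the limit
\begin{equation}\label{palower}
e(A)\geq(1/2-\theta_\gamma-o(1))\,\epsilon wn.
\end{equation}

Call the first $\sqrt\epsilon n$ nodes \emph{old} and the others \emph{young}. An edge sent by a young node $t$ hits a given old node with conditional probability at least $1/(2t)$. So in the limit all but $o(n)$ old nodes have degree at least $\frac w8\log(1/\epsilon)$. Hence $A$ contains at most $16\epsilon n/\log(1/\epsilon)+o(n)$ old nodes, each of which sends at most $w$ edges.

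Next fix any set $A$ of at most $2\epsilon n$ nodes. As long as its degrees sum to at most $2\epsilon wn$, each edge sent by one of its young nodes lands in $A$ with conditional probability at most $2\sqrt\epsilon$. So the probability that $\vol A\leq2\epsilon wn$ and that more than $24\epsilon^{3/2}wn$ of these edges land in $A$ is at most $2^{-24\epsilon^{3/2}wn}$. For large $w$ we may sum this over all $2^n$ sets. In the limit, then, every set of volume at most $2\epsilon wn$ satisfies
\[e(A)\leq\bigl(16/\log(1/\epsilon)+24\sqrt\epsilon+o(1)\bigr)\epsilon wn.\]
For all small $\epsilon$ this contradicts \eqref{palower}. \qed

\subsubsection*{The proof of clause (a) for small worlds with $d\geq2$ or $p=1$}
Here $\theta_\gamma<(1+p)/4$. Fix a small $\epsilon>0$. A given set $A$ of $\lceil\epsilon|V|\rceil$ nodes contains more than $2\epsilon N|A|$ long edges with probability at most $e^{-c\epsilon^2N|V|}$, where $c>0$ is absolute. So in the limit no such set does.

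Let $S$ be the initial set of $\gamma$ nodes. The quantities $|\Nb(u)|$, $d_S(u)$ and the number of short edges from $u$ to $S$ differ from $N$, $N/2$ and $(1-p)N/2$ by $o(N)$ on average. If $\lceil\epsilon|V|\rceil$ nodes of $S$ changed type, then \eqref{eq:count} would give, in the limit,
\[1/2-\theta_\gamma\leq(1-p)/4+2\epsilon+o(1).\]
This is false for all small $\epsilon$. \qed

\section{Removing the long edges}\label{sec:long}
In this section and the next the network is a small world with $p<1$.

\subsubsection*{Stubs and marks}
Split each long edge, loops included, into two \emph{stubs}: a tail at the node which sent it and a head at the other end. The \emph{class} of a stub records whether it is a tail or a head, and the initial types at both ends. A \emph{$\gamma$-stub} is one whose far end initially has type $\gamma$. The \emph{local data} consist of the initial types, the update times, the short edges, and the number of stubs of each class at each node. Given the local data, the network is obtained by matching each of the four classes of tails with the corresponding class of heads, uniformly and independently.

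Let $D(u)$ be the size of $\Nb(u)$ before loops are discarded, which the local data determine. For a small constant $\eta>0$, \emph{mark} each stub independently with probability $\eta$.

\begin{defin}[Erosion]
Fix a type $\gamma$, with initial set of nodes $S$. Suppose that some nodes of $S$ are \emph{lost} and some stubs are \emph{cut}. The \emph{backing} of a node $u$, of either type, is the number of its short edges to nodes of $S$ which are not lost, plus the number of its uncut $\gamma$-stubs. We say that $u$ is \emph{threatened} if its backing is at most $\theta_\gamma D(u)+2$.

In an \emph{erosion} no node is lost initially. A node of $S$ becomes permanently lost at an update if it was threatened at the start of the stage (staged dynamics) or just before the update (random dynamics). In the \emph{true erosion} the cut stubs are those whose far ends are lost. In the \emph{marked erosion} they are the marked stubs. Given $T\leq\infty$, a node is \emph{safe} if it is not threatened up to time $T$ in the marked erosion.
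\end{defin}

Safety does not depend on how the stubs are matched.

\begin{lem}[Decoupling]\label{decouple}
Fix $\gamma$ and $T=T(w)$, and suppose that $\max_v\Prob(v\text{ is not safe})=o(1)$. Then the matching can be coupled with the marks so that the following holds in the limit. Up to time $T$, no safe node leans away from $\gamma$, and the far ends of the unmarked $\gamma$-stubs at safe nodes keep their type.
\end{lem}
\begin{proof}
The true erosion bounds the Schelling process, provided no node has two loops. Indeed, by \eqref{lean} and induction on updates, a node which leans away from $\gamma$ is threatened, and a node of $S$ which has changed type is lost. If $p=0$ the two erosions coincide and we are done, so assume $p>0$.

Give the stubs independent uniform labels in $[0,1]$, and mark those with label at most $\eta$. We construct the matching while running the true erosion. Whenever a node is lost, take its unmatched stubs in a fixed order, and give each as its \emph{partner} the unmatched stub of least label in the corresponding class. At every step the history is invariant under permuting the labels of the unmatched stubs within a class, so each partner is uniform among those available. Matching the remaining stubs uniformly at the end therefore gives the correct distribution.

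In the limit each class has at least $\eta pN|V|/10$ marked stubs. Since $\E D(u)^2=O(N^2)$, the hypothesis and the Cauchy--Schwarz inequality show that the unsafe nodes carry $o(N|V|)$ stubs on average. So we may assume that they carry fewer stubs than are marked in any one class.

We claim that, up to time $T$, every node threatened or lost in the true erosion is threatened or lost, respectively, in the marked erosion. Suppose that all nodes lost so far in the true erosion are lost in the marked one. They are unsafe, so the supply of marked stubs has not run out, and every partner chosen so far is marked. If $u$ is not lost in the true erosion, its stubs can only have been matched as partners. Its cut stubs are then marked, and its backing is at least what it is in the marked erosion. If $u$ is lost, it is threatened in both. So the claim holds for threatened nodes, and hence for the next node to be lost.

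In particular a safe node is not threatened in the true erosion up to time $T$, and all of its cut stubs are marked. The lemma follows.
\end{proof}

\subsubsection*{Cells}
Fix a node $v$. All that follows is uniform in $v$ and takes place within distance $e^{O(N)}$ of it, where we may identify the torus with $\Z^d$. For a large constant $k$, divide this region into cubes of side $\lceil w/k\rceil$, called \emph{cells}. Each cell has $b=\lceil w/k\rceil^d$ nodes, a number of order $N$. We index the cells by $\Z^d$, with $v$ in cell $0$. Distances between cells are in the $\ell_\infty$ norm unless we say otherwise, and $W(s)$ is the set of cells within distance $s$ of $0$. Put
\[K(x)=x+\{-k,\dots,k\}^d,\qquad M=(2k+1)^d.\]
All short edges from cell $x$ end in cells of $K(x)$. Let $f_\gamma(x)$ be the initial proportion of type $\gamma$ in cell $x$. For a function $f$ on cells and a set $U$ of cells, define
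\[F(f;x,U)=\frac1M\sum_{y\in K(x)\setminus U}f(y),\qquad\text{and let}\qquad\sigma_\gamma=\frac{\theta_\gamma-p/2}{1-p}.\]
The next lemma says that, for all but a few nodes, comparing $F$ with $\sigma_\gamma$ is enough. It is proved in Section \ref{sec:defer}.

\begin{lem}[Regular nodes]\label{regular}
Let $\delta>0$. For every sufficiently large $k$ there are $\eta>0$ and a set of \emph{regular} nodes, determined by the local data and the marks, with the following properties in the limit, for any constant $C$. The node $v$ is regular. Moreover, for each regular node $u$ in a cell $x\in W(e^{CN})$, each set $U$ of cells and each type $\gamma$:
\begin{enumerate}[\hspace{0.5cm}(i)]
\item If $F(f_\gamma;x,U)\geq\sigma_\gamma+\delta$, then the short edges from $u$ to regular, initially $\gamma$ nodes outside $U$, together with the unmarked $\gamma$-stubs at $u$, number more than $\theta_\gamma D(u)+2$.
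\item If $F(f_\gamma;x,U)\leq\sigma_\gamma-\delta$, then the short edges from $u$ to irregular nodes or to initially $\gamma$ nodes outside $U$, together with the $\gamma$-stubs and the marked stubs at $u$, number less than $\theta_\gamma|\Nb(u)|-1$.
\end{enumerate}
\end{lem}

\subsubsection*{The proof of clause (a) for small worlds with $d=1$ and $p<1$}
For either type $\gamma$ we have $\sigma_\gamma<\kappa_1$. Choose $\sigma\in(1/4,\kappa_1)$ and $\delta>0$ with $\sigma_\gamma+\delta\leq\sigma$. Then $h(2\sigma)<2h(\sigma)$, so for large $k$ we can choose $I_0$ with
\[(k+1)h(2\sigma)<I_0<Mh(\sigma).\]
A \emph{wall} is a run of $k+1$ cells in each of which $f_\gamma\geq2\sigma$. By \eqref{ld}, in the limit $W(e^{I_0b})$ contains a wall on each side of $0$, and contains no cell with $F(f_\gamma;x,\emptyset)<\sigma$.

Take one wall on each side, and let $U$ be the set of cells beyond them. If $x$ is in one of these walls then $K(x)$ contains that wall, and if $x$ is between them then $K(x)$ misses $U$. So $F(f_\gamma;x,U)\geq\sigma$ for all $x\notin U$. By Lemma \ref{regular}(i), no regular node outside $U$ can be the first such node to be threatened in the marked erosion. Thus $v$ is safe in the limit, with $T=\infty$. By Lemma \ref{decouple}, in the limit it never leans away from $\gamma$. Applying this to both types completes the proof of clause (a). \qed

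\section{The proof of clause (b) of Theorem \ref{main} for small worlds}\label{sec:takeover}
We now have $\sigma_\alpha>\kappa_d$ and $\sigma_\beta<\min\{\sigma_\alpha,1/2\}$. Choose $\sigma\in(\kappa_d,1/2)$ and $\delta>0$ with
\begin{equation}\label{params}
\sigma_\beta+3\delta\leq\sigma\leq\sigma_\alpha-2\delta,\qquad(1/2+\delta)^2<\sigma.
\end{equation}
Fix $k\geq5d/\delta$ large enough for Lemma \ref{regular}, together with the corresponding $\eta$. If $d=1$ we also require
\begin{equation}\label{oned}
\frac{\sigma M}{k+1}>\frac12,\qquad(k+1)\,h\Bigl(\frac{\sigma M}{k+1}\Bigr)>Mh(\sigma),
\end{equation}
which holds for large $k$ because $\sigma>\kappa_1$. Let $R=2dk^2$, and let $\Ball(c,s)$ be the set of cells within Euclidean distance $s$ of $c$. The following is proved in Section \ref{sec:defer}.

\begin{lem}[Large balls]\label{ball}
If $s\geq R$ and $x\in\Ball(c,s+1)$, then $|K(x)\setminus\Ball(c,s)|\leq(1/2+\delta)M$.
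\end{lem}

\subsubsection*{An idealised process}
\begin{defin}[Profiles]
A \emph{profile} is a function $f:\Z^d\to[0,1/2]$ whose \emph{support} $\{x:f(x)\neq1/2\}$ is finite. Its \emph{cost} is $H(f)=\sum_xh(f(x))$. Starting from $U=\emptyset$, one may repeatedly add to $U$ any cell $x$ with $F(f;x,U)<s$. Let $[f]_s$ be the set of all cells which can eventually be added. We call $f$ \emph{explosive} if $[f]_\sigma=\Z^d$, and let $I$ be the infimum of the costs of explosive profiles.
\end{defin}

Note that $F(f;x,[f]_s)\geq s$ for all $x\notin[f]_s$.

\begin{lem}[The cost of a cascade]\label{cost}
We have $Mh(\sigma)\leq I<\infty$. If $d=1$ then $I=Mh(\sigma)$.
\end{lem}
\begin{proof}
The first cell added has $F(f;x,\emptyset)<\sigma$, so the lower bound follows from the convexity of $h$. By Lemma \ref{ball} and induction on the radius, the profile which is $0$ on $\Ball(0,R)$ and $1/2$ elsewhere is explosive.

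Let $d=1$ and $1/4<s<\sigma$, and let $f$ equal $s$ on $K(0)$ and $1/2$ elsewhere. Cell $0$ can be added. Suppose that $U=\{1-j,\dots,j-1\}$ has been added. If $j\leq k$, then $K(j)$ has $j$ cells outside $K(0)$ and at least $j$ cells in $U$, so
\[MF(f;j,U)\leq s(M-2j)+j/2\leq sM.\]
If $j>k$, then $MF(f;j,U)=(k+1)/2<\sigma M$. So $j$ and $-j$ can be added, and $f$ is explosive. Now let $s$ increase to $\sigma$.
\end{proof}

\begin{lem}[Everything or very little]\label{dichotomy}
Suppose that $f$ is not explosive and that its support has $q$ cells. Then $[f]_{\sigma-\delta}$ has at most $Mq/\delta$ cells, all within distance $kMq/\delta$ of the support.
\end{lem}
\begin{proof}
Call distinct cells $x,y$ \emph{adjacent} if $y\in K(x)$. Let $U=[f]_\sigma$, which is not all of $\Z^d$. Since $f\leq1/2$, every $x\notin U$ has $|K(x)\cap U|\leq(1-2\sigma)M$.

Let $B\subseteq U$ be finite and nonempty. Translate $B$ by unit steps, moving one of its cells towards a cell outside $U$, until it first fails to lie in $U$. This gives $z\in\Z^d$, a unit step $e$ and a cell $x\in B$ with $B+z\subseteq U$ and $x+z+e\notin U$. Hence
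\[|K(x)\cap B|\leq|K(x+z+e)\cap U|+\frac M{2k+1}\leq(1-2\sigma+\delta)M.\]
Removing $x$ and repeating, we find that $B$ contains at most $(1-2\sigma+\delta)M|B|$ adjacent pairs.

Now let $B$ consist of the first $j$ cells added in forming $[f]_{\sigma-\delta}\subseteq U$. For all but at most $Mq$ of them $K(x)$ misses the support, and each such cell is adjacent to more than $(1-2\sigma+2\delta)M$ earlier ones. So
\[(j-Mq)(1-2\sigma+2\delta)\leq j(1-2\sigma+\delta),\]
which gives $\delta j\leq Mq$. Finally, each added cell is within distance $k$ of the support or of an earlier cell.
\end{proof}

\subsubsection*{The vicinity of $v$}
Fix an explosive profile $f$ with $(1-\delta)H(f)<I$, and put $f^*=(1-\delta)f+\delta/2$. As $h$ is convex and $h(1/2)=0$, we have $H(f^*)\leq(1-\delta)H(f)$. So we can choose
\[H(f^*)<I_1<I_2<I,\qquad\text{and put}\qquad\ell_i=e^{I_ib/d},\quad T=N^3\ell_1.\]
The ratio $\ell_2/T$ is exponentially large in $N$. We shall see that a cascade of type $\beta$ starts in $W(\ell_1)$, while none of type $\alpha$ starts in $W(\ell_2)$.

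Call a cell of $W(2\ell_2)$ \emph{heavy} if $f_\alpha>1/2+\delta$ there. Cells are heavy independently, with probability at most $e^{-2\delta^2b}$. Fix an integer $J\geq2$ with $2\delta^2J>I$, and the constants
\[\rho_0=\lceil kMJ/\delta\rceil,\qquad\rho_1=\rho_0+R+k,\qquad\rho_2=4J(\rho_1+1).\]
When $d\geq2$, surround each heavy cell by the box of cells within distance $\rho_1$ of it. As long as two boxes are at distance at most $2$, replace them by the smallest box containing both. We call the final boxes \emph{islands}.

\begin{lem}[Containment]\label{contain}
In the limit there is a set $U$ of cells such that
\begin{equation}\label{shield}
F(f_\beta;x,U)\geq\sigma_\beta+\delta\qquad\text{for all }x\in W(\ell_2)\setminus U.
\end{equation}
If $d=1$ then $U=\emptyset$. If $d\geq2$ then each cell of $U$ is within distance $\rho_0$ of a heavy cell, each island has diameter at most $\rho_2$, and cell $0$ lies in no island.
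\end{lem}
\begin{proof}
If $d=1$, then $F(f_\beta;x,\emptyset)<\sigma$ has probability at most $e^{-Ib}$, by \eqref{ld} and Lemma \ref{cost}. A union bound gives the result.

Let $d\geq2$. There are $O(e^{I_2b})$ subsets of $W(2\ell_2)$ of diameter at most $\rho_2$. By the choice of $J$, in the limit none of them consists of $J$ heavy cells. A box formed from $j$ of the original boxes has diameter at most $j(2\rho_1+2)$. The first box formed from $J$ or more would be formed from fewer than $2J$, and would contradict what we have just shown. So each island has diameter at most $\rho_2$ and fewer than $J$ heavy cells. In the limit $W(\rho_2)$ has no heavy cell, so cell $0$ lies in no island.

Let $C$ be the set of heavy cells of an island, and let $f_C$ be the profile equal to $f_\beta$ on $C$ and to $1/2$ elsewhere. For a fixed set $C$ of fewer than $J$ cells, summing \eqref{ld} over the possible values of $f_\beta$ gives
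\[\Prob\Bigl(\sum_{x\in C}h(f_\beta(x))\geq I\Bigr)\leq(b+1)^Je^{-Ib}.\]
So in the limit every $f_C$ has cost less than $I$, and is not explosive. Let $U$ be the union of the sets $[f_C]_{\sigma-\delta}$. By Lemma \ref{dichotomy}, each of these lies within distance $\rho_0$ of the corresponding $C$.

Let $x\in W(\ell_2)\setminus U$. If $K(x)$ meets $C\cup[f_C]_{\sigma-\delta}$, then $x$ lies in the island of $C$, so this happens for at most one $C$. Cells of $K(x)$ which are not heavy have $f_\beta\geq1/2-\delta$. Hence
\[F(f_\beta;x,U)\geq F(f_C;x,[f_C]_{\sigma-\delta})-\delta\geq\sigma-2\delta.\]
If there is no such $C$, then $F(f_\beta;x,U)\geq1/2-\delta$. In both cases \eqref{shield} follows from \eqref{params}.
\end{proof}

\begin{lem}[Safety]\label{safety}
Take $\gamma=\beta$ and $T$ as above. In the limit, all regular nodes in cells of $W(\ell_2/2)\setminus U$ are safe.
\end{lem}
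\begin{proof}
By \eqref{shield} and Lemma \ref{regular}(i), a regular node in a cell $x\in W(\ell_2)\setminus U$ can be threatened only after a regular node in a cell of $K(x)\setminus U$ has been lost. That node was itself threatened earlier. Tracing back from a counterexample, we find $j=\lfloor\ell_2/(2k)\rfloor$ distinct nodes, lost one after another by time $T$, with consecutive nodes in cells at distance at most $k$.

In the staged dynamics these losses occur in distinct stages, which is impossible as $j>T+1$. In the random dynamics, the expected number of such sequences whose clocks ring in the right order by time $T$ is at most $b|W(\ell_2)|(MbT)^j/j!$. This tends to zero, since $j/(MbT)$ is exponentially large in $N$.
\end{proof}

In particular $v$ is safe in the limit, so Lemma \ref{decouple} applies. From now on we assume its conclusion.

\subsubsection*{The growth of the cascade}
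Call a cell \emph{converted} when all its regular nodes have type $\beta$. We may assume that every node in $W(\ell_2)$ is updated in every subinterval of $[0,T]$ of length $N^2$. For the random dynamics this fails with probability at most $e^{O(N)}e^{-N^2/2}$, and for the staged dynamics each such interval contains a whole stage. We then have the following rule.

\begin{quote}
$(\ast)$ Suppose that $x\in W(\ell_2/3)$ and $K(x)\cap U=\emptyset$, and that at a time $t\leq T-N^2$ the set $U'$ of converted cells satisfies $F(f_\alpha;x,U')\leq\sigma+\delta$. Then $x$ is converted from time $t+N^2$ until time $T$.
\end{quote}

To see this, note that the regular nodes in $K(x)$ are safe, so none of them changes from $\beta$ to $\alpha$ by time $T$. Let $u$ be a regular node in $x$. During $[t,T]$, a short edge from $u$ can lead to an $\alpha$ node only if that node is irregular, or is initially $\alpha$ and outside $U'$. A long edge can do so only if its stub at $u$ is an $\alpha$-stub or is marked. By \eqref{params}, Lemma \ref{regular}(ii) and \eqref{lean}, $u$ leans to $\beta$ throughout $[t,T]$. This proves $(\ast)$.

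\begin{lem}[Conversion]\label{convert}
In the limit $v$ has type $\beta$ at time $T$.
\end{lem}
\begin{proof}
Since $f$ is explosive, there is a finite sequence of cells $x_1,\dots,x_q$ which covers $\Ball(0,R)$ and satisfies $F(f;x_i,\{x_1,\dots,x_{i-1}\})<\sigma$ for all $i$. Let $\Lambda$ be the set of cells within distance $\rho_2$ of this sequence. It does not depend on $w$. Call a cell $z$ a \emph{seed} if
\[f_\alpha(z+y)\leq f^*(y)\qquad\text{for all }y\in\Lambda.\]
By \eqref{ld} this has probability at least $e^{-H(f^*)b-o(b)}$. Disjoint translates of $\Lambda$ are independent and $H(f^*)<I_1$, so in the limit there is a seed $z\in W(\ell_1)$.

No cell of $z+\Lambda$ is heavy. So when $d\geq2$ the cells $z+x_i$, among them $z$, lie outside all islands. In every dimension, then, $K(z+x_i)$ misses $U$. As $f^*\leq f+\delta$, rule $(\ast)$ converts the cells $z+x_i$ in turn. Thus $\Ball(z,R)$ is converted by time $qN^2$.

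Suppose that $d\geq2$. The cells at distance exactly $1$ from an island form a set of bounded size, which is connected by unit steps and meets no island. Diverting a shortest path from $z$ to $0$ through these sets, we obtain a path of $O(\ell_1)$ unit steps which avoids the islands. Let $c,c'$ be consecutive cells on it, and suppose that $\Ball(c,R)$ is converted. For $x\in\Ball(c',R)$, the choice of $\rho_1$ ensures that $K(x)$ misses $U$ and has no heavy cell. By Lemma \ref{ball},
\[F(f_\alpha;x,\Ball(c,R))\leq(1/2+\delta)^2<\sigma.\]
So $\Ball(c',R)$ is converted after a further time $N^2$.

Suppose that $d=1$. By \eqref{ld}, \eqref{oned} and Lemma \ref{cost}, in the limit the sum of $f_\alpha$ over any $k+1$ consecutive cells of $W(\ell_2)$ is at most $\sigma M$. By $(\ast)$, a converted interval of at least $k$ cells then gains a cell at each end in time $N^2$.

In either case cell $0$ is converted by time $O(N^2\ell_1)$, which is less than $T$ for large $w$, and remains so until $T$. Since $v$ is regular, the lemma follows.
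\end{proof}

Lemma \ref{convert} holds uniformly in $v$, with the same $T$. By the Cauchy--Schwarz inequality, the $\alpha$ nodes at time $T$ have expected volume $o(N|V|)$. Since $\theta_\beta<1/2$, \eqref{eq:perm} shows that the same is true in the final configuration. This completes the proof of Theorem \ref{main}. \qed

\section{The proof of Theorem \ref{general}}\label{sec:general}
We may assume that $m\geq1$. Call a set $Z$ of nodes \emph{$\delta$-thin at $u$} if $|Z\cap\Nb(u)|\leq\delta|\Nb(u)|$, and \emph{$\delta$-thin} if this holds at every node. The next lemma is a simple form of frugal colouring \cite{HMR}, and is proved in Section \ref{sec:defer}.

\begin{lem}[Thin classes]\label{thin}
The nodes can be partitioned into $m$ classes, each of which is $(6/m)$-thin.
\end{lem}

In this section intolerances may be any real numbers. Consider two scenarios with
\begin{equation}\label{shift}
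\tau'_\alpha\geq\tau_\alpha+\delta,\qquad\tau'_\beta\leq\tau_\beta-\delta,
\end{equation}
where $\delta\geq0$. Take a configuration for each, with sets $A$ and $A'$ of $\alpha$ nodes. Suppose that $A'\subseteq A\cup Z$, where $Z$ is $\delta$-thin at $u$. If $u$ would be happy as $\alpha$ in the second then it would be in the first, and if it would be happy as $\beta$ in the first then it would be in the second. Hence:
\begin{equation}\label{transfer}
\begin{aligned}
&\text{if $u$ leans to $\beta$ in the first, it does so in the second;}\\
&\text{if $u$ leans to $\alpha$ in the second, it does so in the first.}
\end{aligned}
\end{equation}

The \emph{input} of a node consists of its initial type and its update times. Inputs of different nodes are independent. Simultaneous updates, which have probability zero, are performed in a fixed order.

\begin{lem}[Comparison]\label{compare}
Consider two runs whose scenarios satisfy \eqref{shift} and whose inputs agree outside a $\delta$-thin set $Z$. At every moment $A'\subseteq A\cup Z$, and \eqref{transfer} holds for all nodes $u$, including those in $Z$.
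\end{lem}
\begin{proof}
The inclusion holds initially, and updates of nodes in $Z$ preserve it. Suppose that it holds until an update of $u\notin Z$, and that $u$ has type $\alpha$ afterwards in the second run. If $u$ was assigned $\alpha$ in the second run, then by \eqref{transfer} it was assigned $\alpha$ in the first. Otherwise it already had type $\alpha$ in the second run, and so in the first. It was not assigned $\beta$ in the second run, so by \eqref{transfer} it was not assigned $\beta$ in the first. Either way the inclusion persists.
\end{proof}

We use McDiarmid's inequality \cite{McD}. If $X$ is a function of $m$ independent variables, and altering any one of them alters $X$ by at most $c$, then each of $X\geq\E X+\epsilon$ and $X\leq\E X-\epsilon$ has probability at most $\exp(-2\epsilon^2/(mc^2))$. Our variables will be the inputs of the $m$ classes of Lemma \ref{thin}, with $c=6/m$. The bound is then
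\[\psi(\epsilon)=e^{-\epsilon^2m/18}.\]

Fix $\tau\in[0,1]$, and let $P_a$ be the run with scenario $(\tau+a,\tau-a)$, using the same inputs for all real $a$. All nodes always lean to $\beta$ if $a>1$, and to $\alpha$ if $a<-1$.

\begin{defin}[Verdict]
A node has \emph{verdict} $\gamma$ if at some update it is assigned type $\gamma$, whether or not it already has that type, and it is never afterwards assigned the other type.
\end{defin}

A node has at most one verdict. If it ever changes type, its final type is its verdict.

\begin{lem}[The less tolerant type rarely gains]\label{verdict}
If $a\geq\epsilon$, each node has verdict $\alpha$ in $P_a$ with probability at most $\psi(\epsilon)$.
\end{lem}
\begin{proof}
Condition on all update times and fix a node $u$. For an initial configuration $\omega$ let
\[X(\omega)=\sup\{a:u\text{ has verdict $\alpha$ in }P_a\}\in[-1,1].\]
In Lemma \ref{compare}, if $u$ has the same update times in both runs and has verdict $\alpha$ in the second, then it has verdict $\alpha$ in the first. Taking $Z=\emptyset$ shows that $u$ has verdict $\alpha$ for all $a<X(\omega)$. Taking $Z$ to be a class shows that altering the initial types in that class alters $X$ by at most $6/m$.

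Let $\bar\omega$ be $\omega$ with all types reversed. By symmetry, starting from $\omega$ the node $u$ has verdict $\beta$ for all $a>-X(\bar\omega)$. Hence $X(\omega)\leq-X(\bar\omega)$. Since $\omega$ and $\bar\omega$ have the same distribution, $\E X\leq0$. So $\Prob(X\geq\epsilon)\leq\psi(\epsilon)$.
\end{proof}

Together with its mirror image, this proves clause (c). For the other clauses, put
\[Y=\inf\{a:v\text{ leans to $\beta$ at some moment in }P_a\}\in[-1,1],\qquad r_v(\tau)=\max\{\E Y,0\}.\]
By Lemma \ref{compare} with $Z=\emptyset$, the node $v$ leans to $\beta$ at some moment whenever $a>Y$, and $Y$ is $1$-Lipschitz in $\tau$. So $r_v$ is $1$-Lipschitz. By the same lemma, altering the inputs of one class alters $Y$ by at most $6/m$, even if the class contains $v$.

\subsubsection*{The proof of clause (a)}
If $|a|\leq r_v(\tau)-\epsilon$ then $r_v(\tau)=\E Y$. The probability that $v$ ever leans to $\beta$ is at most $\Prob(Y\leq a)\leq\psi(\epsilon)$. By symmetry, the probability that it ever leans to $\alpha$ is at most $\Prob(Y\leq-a)\leq\psi(\epsilon)$. If neither happens, $v$ never changes type. \qed

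\subsubsection*{The proof of clause (b)}
By symmetry we may assume that $a\geq r_v(\tau)+\epsilon$. Let $Z$ be the set of nodes with verdict $\alpha$ in $P_a$. By Lemma \ref{verdict} and Markov's inequality, $Z$ is $(\epsilon/2)$-thin at $v$ except with probability $2\psi(\epsilon)/\epsilon$. Also $Y<a-\epsilon/2$ except with probability $\psi(\epsilon/2)$. These two errors sum to at most $3\epsilon^{-1}e^{-\epsilon^2m/72}$.

Suppose that both events hold. Choose a moment at which $v$ leans to $\beta$ in $P_{a-\epsilon/2}$, and let $A$ be the set of $\alpha$ nodes of that run at that moment. By Lemma \ref{compare}, the $\alpha$ nodes of $P_a$ at the same moment lie in $A$. Any other node which ends with type $\alpha$ in $P_a$ must change type, and so lies in $Z$. Thus the final set of $\alpha$ nodes of $P_a$ is contained in $A\cup Z$. By \eqref{transfer}, $v$ leans to $\beta$ in the final configuration of $P_a$, and so has type $\beta$ there. \qed

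\subsubsection*{The proof of Corollary \ref{transitive}}
The random dynamics is invariant under automorphisms, so $r_v$ does not depend on $v$. We may take $N_-=N_+$, so $m\to\infty$. By the Arzel\`a--Ascoli theorem the functions $r_v$ converge uniformly along a subsequence. Now apply clauses (a) and (b). \qed

\section{Deferred proofs}\label{sec:defer}

\subsection{{\bf The proof of Lemma \ref{regular}}}
Condition on the initial types. In the limit each type makes up a proportion $1/2+o(1)$ of $V$. For a node $u$ in cell $x$ consider the following $2M+3$ counts: its short edges to nodes of each initial type in each cell of $K(x)$, its $\alpha$-stubs, its $\beta$-stubs, and its marked stubs. Call $u$ \emph{regular} if each count is within $\eta N$ of its conditional mean. Regularity does not involve the matching, so in computing probabilities we may take the marks to be independent of the network.

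Choose one of these counts, and add it over $j$ given nodes of one cell. The result is a sum of independent variables in $[0,2]$, one for each edge sent, with total mean at most $jN$. By Bernstein's inequality it deviates from its mean by $\eta jN$ with probability at most $2e^{-c\eta^2jN}$, where $c>0$ is absolute. With $j=1$ this shows that $v$ is regular in the limit.

If a cell has at least $\sqrt w$ irregular nodes, then $j=\lceil\sqrt w/(4M+6)\rceil$ of them deviate in the same count and in the same direction. This has probability at most $(4M+6)b^je^{-c\eta^2jN}$, which tends to zero faster than any exponential in $N$. So in the limit each cell of $W(e^{CN}+k)$ has fewer than $\sqrt w$ irregular nodes.

The cells of $K(x)$ contain $Mb=(1+O(1/k))N$ nodes, among them the $N$ nodes within distance $w$ of $u$. So for regular $u$, the totals in (i) and (ii) are both
\[\bigl((1-p)F(f_\gamma;x,U)+p/2+O(1/k+M\eta)+o(1)\bigr)N.\]
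Also $D(u)$ and $|\Nb(u)|$ are both $(1+O(M\eta)+o(1))N$. The implied constants depend only on $d$. Since $\theta_\gamma=(1-p)\sigma_\gamma+p/2$, it is enough to take $k$ large and then $\eta$ small, so that the errors add up to less than $(1-p)\delta N$. \qed

\subsection{{\bf The proof of Lemma \ref{ball}}}
Here $|\cdot|$ is the Euclidean norm. If $|x-c|\leq s-k\sqrt d$ then $K(x)\subseteq\Ball(c,s)$. Otherwise $|x-c|\geq dk^2$, and we let $\nu=(x-c)/|x-c|$. For $z\in K(0)$ with $z\cdot\nu\leq-2$,
\[|x+z-c|\leq|x-c|+z\cdot\nu+\frac{|z|^2}{2|x-c|}\leq s.\]
Some coordinate of $\nu$ has absolute value at least $1/\sqrt d$, and each line in that direction has at most $4\sqrt d+1$ cells with $|z\cdot\nu|<2$. By the symmetry of $K(0)$, the proportion of its cells with $z\cdot\nu\leq-2$ is therefore at least $1/2-(4\sqrt d+1)/(4k+2)\geq1/2-\delta$. \qed

\subsection{{\bf The proof of Lemma \ref{thin}}}
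Put each node in one of $m$ classes, independently and uniformly. The probability that some class fails to be $(6/m)$-thin at a given node $u$ is at most $m2^{-6N_-/m}\leq N_+^{-5}$. This event depends only on the classes of the nodes in $\Nb(u)$, and at most $N_+^2-1$ other neighbourhoods meet $\Nb(u)$.

The Lov\'asz local lemma \cite{AS} states that finitely many events can all be avoided if each has probability at most $q$, each is mutually independent of all but at most $j$ of the others, and $eq(j+1)\leq1$. Here $eq(j+1)\leq eN_+^{-3}<1$, so the required partition exists. \qed

\end{document}
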